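# Sharp Sample Complexity for Correlations between Anchored Latent Variables, with Application to Precision Matrix Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each of $p$ latent variables is observed through its own noisy block of at most $q$ covariates, with an unknown $s$-sparse loading vector. Must the loadings be learned before the latent correlations can be? We show that they need not be if some blocks, called anchors, have bounded dimension. Assume bounded noise, latent variances of constant order, and that every latent variable is joined to an anchor by at most $R$ covariances bounded away from zero, with $R$ fixed. For $p\ge 2R+2$ and small $\varepsilon$, estimating all latent correlations to accuracy $\varepsilon$, up to sign flips, has minimax sample complexity of order

$$T+s\log\Big(1+\frac{(q^{2R}T)^{1/(2R+1)}}{s}\Big),\qquad T=\frac{\log p}{\varepsilon^2}.$$

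For dense loadings the dependence on $q$ is $q^{2/3},q^{4/5},q^{6/7},\dots$, which is too few samples to recover the loadings even weakly. A polynomial-time estimator attains the bound without knowing the connecting paths. The same order holds for covariances if $\varepsilon$ is fixed or $s\ge\sqrt{qT}$. We apply the result to recovering the latent conditional independence graph.

## 1 INTRODUCTION

Quantities such as cognitive traits are often measured only through many noisy surrogates. Long, Song and Honorio (2026) model this by attaching a block of dimension $q_i\le q$ to each latent variable. They estimate each loading vector by sparse principal component analysis (PCA) and then take covariances of the projected blocks. At constant accuracy, their stated sample size is of order $\max\{s^2\log(pq),\,s^3\log q\}$. A better PCA step would lower this, but estimating one sparse spike of constant strength already takes order $s\log(eq/s)$ samples (Cai et al., 2013). For dense loadings this is linear in $q$.

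Their model lets the block dimensions differ, while their bound is governed by the largest block. We ask what the smallest blocks can contribute. A study might, for example, measure one trait by a short questionnaire and the others by imaging. We find that a low-dimensional block changes the exponent of $q$, by an amount determined by distances in the graph of latent covariances.

Correlated spiked models have been analyzed when dimension and sample size are proportional. In particular, Du et al. (2026) give sharp two-view thresholds and estimate signal strengths above them. The work closest to our sublinear regime concerns regression. Dicker (2014) estimates signal strength from order $\sqrt q$ samples. Kong and Valiant (2018) use higher moment estimators, with variance terms $q^{k-1}/n^k$, and prove lower bounds whose exponent depends on the target accuracy. Our dense upper bound has the same variance order, with $k=2R+1$. For sparse quadratic functionals, the rate changes form at $s=\sqrt q$ (Collier et al., 2017). To our knowledge, these works give neither matching bounds for latent correlations nor the transitions at $s=q^{2R/(2R+1)}$ found here.

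**Contributions.** All results concern the anchored class of Definition 2. First, we give an estimator for sub-Gaussian data that takes $O(np^2q)$ operations and needs no lower bound on the nonzero loadings. Second, we prove a lower bound that matches it for correlations, up to constants, in all of $p,q,s,\varepsilon$. The difficulty is that both hypotheses can be far from pure noise, so the usual comparison with pure noise is unavailable. Third, for fixed $p$ and $n\le s$, we prove entrywise lower bounds at each positive definite covariance matrix, using a general inequality for the Fisher information of a mixture. Fourth, we determine the sample complexity of latent graph recovery under fixed norm and signal bounds on the precision matrix.

## 2 NOTATION

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $e_i$ for a standard basis vector. The map $\mathrm{top}_k$ keeps the $k$ entries of largest magnitude and sets the others to zero. A superscript $(t)$ indexes samples. A sign-flip matrix is diagonal with entries $\pm1$. Unless stated otherwise, the positive constants $c,C$ depend only on the fixed parameters $R,q_0,\beta,\omega,\gamma$ below, and may change between lines.

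## 3 MAIN RESULTS

We describe the model, derive the estimator from population identities, and then state upper and lower bounds. Proofs are in Appendix A.

### 3.1 Generative Model

We use the model of Long et al. (2026), with explicit variance bounds.

**Definition 1.** We observe $n$ independent copies of $(x_1,\dots,x_p)$, where $p\ge2$ and

$$x_i=c_iz_i+\xi_i\in\mathbb R^{q_i},\qquad 2\le q_i\le q.$$

Each $c_i$ is a unit vector with at most $s\le q$ nonzero entries. The vectors $z,\xi_1,\dots,\xi_p$ are independent and centered, with covariances $\Sigma,\sigma_1^2I,\dots,\sigma_p^2I$. The variables $z_i/\sqrt{\Sigma_{ii}}$ and $v^T\xi_i/\sigma_i$, for all unit $v$, are sub-Gaussian with parameter $\gamma\ge1$. For a fixed $\omega\ge1$, we have $1/\omega\le\Sigma_{ii}\le\omega$ and $\sigma_i^2\le\omega$. The correlation matrix of $z$ is $\Sigma^\circ$.

**Definition 2.** Fix integers $R\ge1$ and $q_0\ge2$, and $\beta\in(0,1/4]$. Let $q>q_0$. Block $i$ is an *anchor* if $q_i\le q_0$. Join $i\ne j$ when $|\Sigma_{ij}|\ge\beta$, and let the *depth* $d_i$ be the graph distance from $i$ to the nearest anchor. The class $\mathcal P_R$ consists of all models in Definition 1, with any number of anchors, for which $\max_i d_i\le R$.

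The graph, loadings and noise variances are unknown. For $\varepsilon\in(0,1]$, set

$$T=\frac{\log p}{\varepsilon^2},\qquad N=(q^{2R}T)^{1/(2R+1)},\qquad n_\star=T+s\log(1+N/s).$$

### 3.2 Population Properties

Let $M_{ij}=\mathbb E[x_ix_j^T]$. The following identities hold for arbitrary projection directions.

**Lemma 1.** *Let $w_i$ be unit vectors and $\alpha_i=\langle w_i,c_i\rangle$. Then*

$$\Gamma_{ij}:=w_i^TM_{ij}w_j-\sigma_i^21[i=j]=\alpha_i\alpha_j\Sigma_{ij},$$

*and $M_{ij}w_j=\alpha_j\Sigma_{ij}c_i$ for $i\neq j$. The smaller eigenvalue of the upper-left $2\times2$ submatrix of $M_{ii}$ is $\sigma_i^2$.*

Thus normalizing $\Gamma$ to unit diagonal gives $\Sigma^\circ$ up to sign flips, however small the nonzero $\alpha_i$ are. This is Spearman's (1904) correction for attenuation. We only need $\alpha_i^2$ to exceed the sampling error. The second identity shows how a direction for one block produces a direction for a correlated block.

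### 3.3 Empirical Estimator

Split the data into $2R+3$ batches of size $m=\lfloor n/(2R+3)\rfloor$. Let $\widehat M_{ij}$ denote the sample version of $M_{ij}$ on the batch in use. Put

$$k_1=\min\{q,2s\},\qquad k_2=\min\{q,\lceil q(s/N)^{R+1}\rceil\}.$$

1. **Initialize.** For an anchor, let $w_i$ be a leading unit eigenvector of $\widehat M_{ii}$. For other blocks, take $w_i=e_1$.
2. **Propagate for $R$ rounds.** On a fresh batch, form candidates for each block $i$: its current $w_i$, and the normalized nonzero vectors $\mathrm{top}_k(\widehat M_{ij}w_j)$ for $j\ne i$ and $k\in\{q,k_1,k_2\}$. On another fresh batch, replace $w_i$ by the candidate $v$ that maximizes $v^T\widehat M_{ii}v$.
3. **Estimate correlations.** On a fresh batch, let $\widehat\sigma_i^2$ be the sample version of the eigenvalue in Lemma 1, and set
$$\widehat\Gamma_{ij}=w_i^T\widehat M_{ij}w_j-\widehat\sigma_i^21[i=j],\qquad \widehat\Sigma^\circ_{ij}=\frac{\widehat\Gamma_{ij}}{(\widehat\Gamma_{ii}\widehat\Gamma_{jj})^{1/2}}.$$
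4. **Restore the scale.** For anchors set $\widehat\alpha_i=1$. Otherwise choose $j\ne i$ maximizing $|\widehat\Gamma_{ij}|$, and set
$$\widehat\alpha_i=|\widehat\Gamma_{ij}|\big/\langle\widehat M_{ij}w_j,\widehat M'_{ij}w_j\rangle^{1/2},$$
where $\widehat M$ is from Step 3 and $\widehat M'$ uses the last batch. For all pairs, put $\widehat\Sigma_{ij}=\widehat\Gamma_{ij}/(\widehat\alpha_i\widehat\alpha_j)$.

Undefined outputs are set to zero. Using matrix-vector products, the cost is $O(np^2q)$. Step 2 is related to partial least squares path modeling (Wold, 1982) and to screening by an outcome (Bair et al., 2006).

### 3.4 Provable Guarantees

Let $\eta=\sqrt{(\log p)/m}$ and $D_k=k\log(eq/k)$. "With high probability" means with failure probability at most a small constant times $p^{-2}$. That constant can be made as small as needed by adjusting the others. We begin with a single propagation step.

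**Lemma 2.** *Fix $i\ne j$ and $w_j$, and let $\mu=\alpha_j\Sigma_{ij}$. Suppose that $k=q$ or $2s\le k<q$, and that*

$$m\mu^2\ge C\big(\log p+1[k<q]\,s\log(eq/k)\big).$$

*With high probability, the candidate $v$ obtained from $(j,k)$ satisfies*

$$\langle v,c_i\rangle^2\ge c\min\{1,m\mu^2/D_k\},\qquad 1-\langle v,c_i\rangle^2\le \frac{C(D_k+\log p)}{m\mu^2}.$$

Iterating gives enough alignment at every depth.

**Lemma 3.** *For every large enough $C_1$ there is $C_2$ with the following property. If $m\ge C_2n_\star$, there are numbers $1=a_0\ge\dots\ge a_R\ge C_1\eta/\varepsilon$ such that, under any model in $\mathcal P_R$ and with probability at least $0.95$, Step 2 ends with $\alpha_i^2\ge c\,a_{d_i}$ for all blocks and $1-\alpha_i^2\le C\eta$ for anchors. Here $c,C$ do not depend on $C_1$.*

**Theorem 1.** *Consider any model in $\mathcal P_R$, and let $n\ge Cn_\star$. With probability at least $0.9$, there is a sign-flip matrix $F$ for which the following hold.*

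1. *$\|F\widehat\Sigma^\circ F-\Sigma^\circ\|_\infty\le\varepsilon$.*
2. *If $s\ge\sqrt{qT}$, then $\|F\widehat\Sigma F-\Sigma\|_\infty\le\varepsilon$. If $s<\sqrt{qT}$ and $n\ge Cn_\star/\varepsilon$, then $\|F\widehat\Gamma F-\Sigma\|_\infty\le\varepsilon$.*
3. *If $n\ge C(T+N)$, then all pairs with $|d_i-d_j|\le1$ satisfy*
$$|(F\widehat\Sigma F-\Sigma)_{ij}|\le C\sqrt{\frac{\log p}{n}}\Big(1+\frac qn\Big)^{(d_i+d_j)/2}.$$

### 3.5 Lower Bounds

We now show that no procedure avoids the loss incurred at each step away from an anchor.

**Definition 3.** In the *random-loading model*, $z$ and the noises are Gaussian, $\sigma_i=1$, and anchors have $c_i=e_1$. Every other block has dimension $q$ and an independent loading

$$c_i=s^{-1/2}(v_1,\dots,v_s,0,\dots,0),$$

where the $v_a$ are independent and uniform on $\{\pm e_1,\dots,\pm e_g\}\subset\mathbb R^g$, with $g=\lfloor q/s\rfloor$. The loadings $\mathbf c=(c_i)_i$ are drawn once and shared by all samples.

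Let $X$ denote the data. A *replica* $\mathbf c'$ is a draw from the posterior, independent of $\mathbf c$ given $X$. Note that $(\mathbf c',X)$ has the same law as $(\mathbf c,X)$. Define

$$\mathcal E(Y)=\mathbb E\|\mathbb E[Y\mid X]\|^2,\qquad A_i=\mathcal E(c_ic_i^T)=\mathbb E\langle c_i,c_i'\rangle^2.$$

Also put $K=(I+\Sigma)^{-1}$, $u^{(t)}=(c_i^Tx_i^{(t)})_{i\le p}$ and $y^{(t)}=Ku^{(t)}$. The next two lemmas concern this model, and their constants depend only on $p$ and $\omega$. Their proofs use replica and cavity arguments familiar from spiked matrix models (Lelarge and Miolane, 2019).

**Lemma 4.** *For all $i,j,t,t'$,*

$$\mathcal E\big(y_i^{(t)}y_j^{(t')}-K_{ij}1[t=t']\big)\le C\big(\sqrt{A_iA_j}+1/n\big).$$

**Lemma 5.** *Let $\lambda=\min\{1,(n/q)e^{3\omega n/s}\}$. If $i$ has finite distance $\bar d_i$ from the anchors in the graph of nonzero entries of $\Sigma$, then*

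$$A_i\le C(\lambda^{2\bar d_i}+1/n).$$

Every unit-vector estimator satisfies $\mathbb E\langle\widehat c_i,c_i\rangle^2\le\sqrt{A_i}$. So for fixed $p$, $s=q$ and $1\ll n\ll q$, every estimate of a non-anchor loading is asymptotically orthogonal to the truth.

The hard instance is a path of $2R+2$ blocks with an anchor at each end. Let $\Sigma^\delta$ be tridiagonal with unit diagonal, with all neighboring covariances equal to $\beta$ except the middle one, which equals $\delta\in[0,1/4]$. Its eigenvalues lie in $[1/2,3/2]$, and its two middle blocks have depth $R$. Let $P_\delta$ be the law of $X$ in the random-loading model.

**Lemma 6.** *For $0<\delta\le c$, every test between $P_0$ and $P_\delta$ has average error probability at least*

$$0.24\exp\{-C\delta^2(1+n\lambda^{2R})\},\qquad \lambda=\min\{1,(n/q)e^{3n/s}\}.$$

**Theorem 2.** *Let $p\ge2R+2$ and $\varepsilon\le c$. Suppose an estimator is within $\varepsilon$ of $\Sigma^\circ$ in $\|\cdot\|_\infty$, up to sign flips, with probability at least $0.9$ throughout $\mathcal P_R$. Then $n\ge cn_\star$. The same holds for estimating $\Sigma$. Both bounds hold even for Gaussian data with all latent and noise variances known to equal one.*

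Theorems 1 and 2 identify $n_\star$ as the minimax sample complexity for correlations. When $s=q$, they give the minimax error for both correlations and covariances:

$$\sqrt{\frac{\log p}{n}}\Big(1+\frac qn\Big)^R,$$

whenever this quantity is below a small constant. Sparsity does not improve the order of $n_\star$ until $s$ falls below $N$.

The exponents are not special to the path. To treat an arbitrary $\Sigma$, we use a general inequality.

**Lemma 7.** *Draw $\mathbf c$ from a finitely supported prior that does not depend on $\theta$. Given $\mathbf c$, draw independent samples from a regular parametric family $p_{\theta,\mathbf c}$ with score $\dot\ell$. Let $I_n$ be the Fisher information about $\theta\in\mathbb R$ in the marginal law of $n$ samples, and let*

$$\psi_n=\mathbb E\big(\mathbb E[\dot\ell(\mathbf c,x^{(1)})\mid x^{(1)},\dots,x^{(n)}]\big)^2.$$

*Then $I_n\le4n\psi_{2n}$.*

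**Theorem 3.** *Fix $p$, the anchors and $\Sigma\succ0$. Take $\beta$ no larger than the smallest nonzero $|\Sigma_{kl}|$, and suppose that all depths are at most $R$. Let $n\le s\le q$ and $r_k=(n/q)^{d_k}+n^{-1/2}$. For each pair with $|d_i-d_j|\le1$, there is $\Sigma'\succ0$, differing from $\Sigma$ only at $(i,j)$ and $(j,i)$, such that*

$$|\Sigma'_{ij}|\ge|\Sigma_{ij}|+\frac{c}{\sqrt{nr_ir_j}},$$

*and the two random-loading models are within total variation distance $1/2$. Here $c$ depends on $p$ and $\Sigma$.*

This covers every nonzero entry of $\Sigma$. For $n\ge Cq^{2R/(2R+1)}$, the separation has order $n^{-1/2}(q/n)^{(d_i+d_j)/2}$, matching part 3 of Theorem 1 entry by entry.

## 4 APPLICATION: LATENT-VARIABLE PRECISION MATRIX ESTIMATION

Suppose $\Sigma\succ0$, and let $\Theta=(\Sigma^\circ)^{-1}$. It has the same support as $\Sigma^{-1}$. For Gaussian $z$, this support is the conditional independence graph. The upper bound below uses the linear programming constraint of Cai et al. (2011).

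**Corollary 1.** *Fix $\Lambda\ge2$ and a sufficiently small $\theta_{\min}>0$, and let $p\ge2R+2$. Consider the Gaussian models in $\mathcal P_R$ for which the rows of $\Theta$ have $\ell_1$ norm at most $\Lambda$ and its nonzero entries have magnitude at least $\theta_{\min}$. Up to constants that also depend on $\Lambda$ and $\theta_{\min}$, the sample size necessary and sufficient for exact graph recovery with probability $0.9$ is*

$$\log p+s\log\Big(1+\frac{(q^{2R}\log p)^{1/(2R+1)}}{s}\Big).$$

*It is attained in polynomial time.*

*Proof.* Take $\varepsilon=\theta_{\min}/(5\Lambda^2)$. Find $\widehat\Theta$ with column $\ell_1$ norms at most $\Lambda$ and $\|\widehat\Sigma^\circ\widehat\Theta-I\|_\infty\le\Lambda\varepsilon$. On the event of Theorem 1, $F\Theta F$ is feasible, and every feasible point satisfies

$$\|\widehat\Theta-F\Theta F\|_\infty\le\Lambda\|F\Sigma^\circ F\widehat\Theta-I\|_\infty\le2\Lambda^2\varepsilon.$$

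Thresholding at $\theta_{\min}/2$ recovers the support.

For necessity, use the proof of Theorem 2 with a small fixed $\delta$. The inverse of $\Sigma^0$ separates the two halves of the path, while the inverse of $\Sigma^\delta$ does not. Graph recovery therefore solves every test in that proof. Both inverses have row $\ell_1$ norms at most $2$, by the Neumann series. They are fixed matrices, so their nonzero entries exceed a small enough $\theta_{\min}$ in magnitude. □

## 5 CONCLUDING REMARKS

In anchored models, latent correlations can need polynomially fewer samples than the loadings, and the distance to the anchors determines the exact saving. Our results are theoretical, and we have not optimized the constants or their dependence on $R$. For covariances with $s<\sqrt{qT}$, our bounds leave a gap of at most $1/\varepsilon$. There is no such gap for correlations. It would be interesting to let $R$ grow with $q$, where the exponent approaches one and the thresholds of the proportional regime should become relevant.

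## A Proofs

We use two standard facts (Vershynin, 2018, Chapters 2 and 4). First, by Bernstein's inequality, an average of $m\ge\log p$ independent copies of a product of two sub-Gaussian variables with bounded parameters is within $C\eta$ of its mean with high probability. Second, the unit sphere of $\mathbb R^k$ has a $1/2$-net with at most $5^k$ points. In the upper bound we condition on earlier batches and take a union bound over $O(p^2)$ events.

### A.1 Proof of Lemma 1

Independence gives $M_{ij}=\Sigma_{ij}c_ic_j^T+\sigma_i^21[i=j]I$, which yields both identities. A principal $2\times2$ submatrix of $M_{ii}$ is $\sigma_i^2I$ plus a positive semidefinite matrix of rank at most one. □

### A.2 Proof of Lemma 2

Write

$$b:=\widehat M_{ij}w_j=\widehat\mu c_i+\zeta,\qquad \widehat\mu=\frac1m\sum_t z_i^{(t)}w_j^Tx_j^{(t)},\qquad \zeta=\frac1m\sum_t\xi_i^{(t)}w_j^Tx_j^{(t)}.\tag{1}$$

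With high probability, $|\widehat\mu-\mu|\le C\eta\le|\mu|/2$ and $m^{-1}\sum_t(w_j^Tx_j^{(t)})^2\le C$. Conditionally on the samples of $(z,\xi_j)$, the vector $\zeta$ is then sub-Gaussian with parameter $C/\sqrt m$. Let $J$ be the support of $c_i$. A union bound over nets and supports gives, with high probability,

$$|\langle c_i,\zeta\rangle|\le C\eta,\qquad \|\zeta_J\|^2\le \frac{C(s+\log p)}m,\qquad\|\mathrm{top}_k\zeta\|^2\le \frac{C(D_k+\log p)}m.\tag{2}$$

Let $S$ be the set of retained coordinates of $b$. We claim that

$$|\langle c_i,b_S\rangle|\ge|\widehat\mu|/2,\qquad \|b_S-\widehat\mu c_i\|^2\le C(D_k+\log p)/m.\tag{3}$$

If $k\ge q_i$, nothing is discarded and (3) follows from (2). Otherwise $|S\setminus J|\ge k/2$, and $b=\zeta$ on $S\setminus J$. Every discarded entry of $b$ therefore has square at most $2\|\mathrm{top}_k\zeta\|^2/k$. Hence

$$\widehat\mu^2\|(c_i)_{S^c}\|^2\le2\|\zeta_J\|^2+\frac{4s}{k}\|\mathrm{top}_k\zeta\|^2\le\frac{C(s\log(eq/k)+\log p)}m.$$

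By hypothesis, both this quantity and $\|\zeta_J\|^2$ are at most $\widehat\mu^2/16$. Now (3) follows from

$$|\langle c_i,b_S\rangle|\ge|\widehat\mu|\|(c_i)_S\|^2-\|\zeta_J\|,\qquad b_S-\widehat\mu c_i=\zeta_S-\widehat\mu(c_i)_{S^c}.$$

The first conclusion follows from (3), since $\|b_S\|^2\le C(\mu^2+D_k/m)$. For the second, $\widehat\mu^2(1-\langle v,c_i\rangle^2)$ is the squared distance from $\widehat\mu c_i$ to the line through $b_S$. □

### A.3 Proof of Lemma 3

For an anchor, $\|\widehat M_{ii}-M_{ii}\|\le C\eta$, so initially $1-\alpha_i^2\le C\eta$. Since $v^TM_{ii}v=\Sigma_{ii}\langle v,c_i\rangle^2+\sigma_i^2$, each selection loses at most $C\eta$ in $\alpha_i^2$ relative to the best candidate. The current direction is a candidate, which proves the claim for anchors.

For the analysis, choose a schedule $k(1),\dots,k(R)$ of truncation levels allowed by Lemma 2, and put

$$a_l=\prod_{r=1}^{l}\min\{1,m/D_{k(r)}\}.$$

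Suppose that $a_R\ge C\eta$, and that $ma_{l-1}\ge Cs\log(eq/k(l))$ whenever $k(l)<q$. A block of depth $l$ has a neighbor of depth $l-1$. By induction, that neighbor gives $\mu^2\ge ca_{l-1}$ in round $l$. Lemma 2 applies because $m\eta\ge\log p$, and supplies a candidate with squared alignment at least $ca_l$. The selection losses total at most $CR\eta$, so $\alpha_i^2\ge ca_{d_i}$ at the end.

It remains to find such a schedule with $a_R\ge C_1\eta/\varepsilon=C_1\sqrt{T/m}$. We use the identity

$$(m/q)^R=(m/N)^{R+1/2}\sqrt{T/m},\tag{4}$$

and take $C_2$ much larger than $C_1$. In particular $C_1\sqrt{T/m}\le1$.

*Case (a): $m\ge C_1N$.* Use $k=q$ throughout. Then $a_R=\min\{1,m/q\}^R$, and (4) suffices.

*Case (b): $m\ge C_1s\log(eq/s)$.* Use $k_1$ throughout. Then $D_{k_1}\le m$ and $a_R=1$.

*Case (c): neither holds.* Put $x=N/s$. We have

$$C_2\log(1+x)\le m/s<C_1\min\{x,\log(eq/s)\}.$$

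This forces $x\ge e$ and $q/s\ge x^{R+2}$. Consequently $k_2\ge N\ge2s$, and

$$s\log(eq/k_2)\le(R+2)m/C_2,\qquad D_{k_2}\le Cq\,x^{-R-1/2}.$$

Use $k_2$ in the first round and $q$ afterwards. Since $m<C_1N\le C_1\min\{D_{k_2},q\}$, equation (4) gives

$$a_R\ge cC_1^{-R}x^{R+1/2}(m/q)^R=cC_1^{-R}(m/s)^{R+1/2}\sqrt{T/m}.$$

Finally $m/s\ge C_2$, which completes the proof. □

### A.4 Proof of Theorem 1

Let $F_{ii}=\operatorname{sign}\alpha_i$. Bernstein's and Weyl's inequalities give $\|\widehat\Gamma-\Gamma\|_\infty\le C\eta$. Lemma 3 gives $\Gamma_{ii}\ge cC_1\eta/\varepsilon$. Normalizing to unit diagonal proves part 1 for large $C_1$.

For Step 4, let $h=1+q/m$ and let $i$ be a non-anchor. A neighbor $l$ of depth $d_i-1$ has $|\Gamma_{il}|\ge c|\alpha_i|\sqrt{a_{d_i-1}}$, which is a large multiple of $\eta$. The selected index $j$ thus has $|\Gamma_{ij}|\ge|\Gamma_{il}|/2$, and $\mu=\alpha_j\Sigma_{ij}$ satisfies $\mu^2\ge ca_{d_i-1}$.

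Apply (1) and (2) to both batches. Conditioning on the first also gives $|\langle\zeta,\zeta'\rangle|\le C\eta\|\zeta\|\le C\eta\sqrt h$. Therefore

$$|\langle\widehat M_{ij}w_j,\widehat M'_{ij}w_j\rangle-\mu^2|\le C\eta\sqrt h.$$

Since $|\alpha_i|=|\Gamma_{ij}/\mu|$, the relative error of $\widehat\alpha_i$ is at most $C\chi_i$, provided that

$$\chi_i:=\frac{\eta}{\sqrt{a_{d_i}a_{d_i-1}}}+\frac{\eta\sqrt h}{a_{d_i-1}}$$

is small. For anchors take $\chi_i=\eta$. Under this proviso, all pairs satisfy

$$|(F\widehat\Sigma F-\Sigma)_{ij}|\le C\Big(\frac{\eta}{\sqrt{a_{d_i}a_{d_j}}}+\chi_i+\chi_j\Big).\tag{5}$$

For part 3, use case (a), where $a_l\ge h^{-l}$. Then $\chi_i\le 2\eta h^{d_i-1/2}\le C\varepsilon/C_1$ for non-anchors, and (5) gives the claim.

For part 2, first suppose $s\ge\sqrt{qT}$. Then $T\le q$ and $N\ge\sqrt{qT}$, so $n_\star\ge T+\sqrt{qT}/2$. Each schedule either ends with $k=q$, giving $a_{R-1}\ge ha_R/2$, or has $a_{R-1}=1$. In the latter case use $\eta\sqrt h=\varepsilon(T/m+qT/m^2)^{1/2}$. Either way $\chi_i\le C\varepsilon/C_1$, and (5) applies.

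Now suppose $s<\sqrt{qT}$. If $T\ge q$, then $s\log(eq/s)\le T$. Otherwise $N\ge q^{2/3}T^{1/3}$, so $N/s\ge(q/s)^{1/3}$. In both cases $s\log(eq/s)\le Cn_\star$. When $n\ge Cn_\star/\varepsilon$, case (b) and the second conclusion of Lemma 2 make every $1-\alpha_i^2$ a small multiple of $\varepsilon$. Since $\Gamma_{ij}=\alpha_i\alpha_j\Sigma_{ij}$, the claim follows. □

### A.5 Proof of Lemma 4

Let $H$ be the variable in the statement. Given the loadings, the density of $X$ is

$$p_{\mathbf c}(X)\propto\phi(X)e^{\mathcal H},\qquad \mathcal H=\tfrac12\sum_t u^{(t)T}(I-K)u^{(t)},$$

where $\phi$ is the standard Gaussian density. The normalizing constant does not depend on $\mathbf c$.

Let $D$ differentiate in $x_i^{(t)}$ along the true $c_i$, and let $D'$ differentiate in $x_j^{(t')}$ along the true $c_j$. Then $Dp_{\mathbf c}=-y_i^{(t)}p_{\mathbf c}$ and $D'Dp_{\mathbf c}=Hp_{\mathbf c}$. With $\varphi(X)=\mathbb E[H\mid X]$, integration by parts gives

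$$\mathcal E(H)=\mathbb E[H\varphi]=\mathbb E[DD'\varphi].$$

This is valid because the prior is finite, so $\varphi$ and its derivatives have polynomial growth.

Write $[\,\cdot\,]_X$ for the average over independent replicas $\mathbf c^1,\mathbf c^2,\dots$. For a function $f$ of $X$ and $r$ replicas,

$$D[f]_X=[Df]_X+\Big[f\Big(\sum_{a=1}^rD\mathcal H^a-rD\mathcal H^{r+1}\Big)\Big]_X.$$

On the variables of replica $a$, the operator $D$ acts as $\langle c_i,c_i^a\rangle\,\partial/\partial u_i^{(t),a}$, and similarly for $D'$. Hence $DD'\varphi$ is a sum of a bounded number of terms

$$\big[\langle c_i,c_i^a\rangle\langle c_j,c_j^b\rangle\,P\big]_X,\qquad a,b\le3.$$

Here $P$ is a polynomial of degree at most four, with bounded coefficients, in the vectors $u^{(t)},u^{(t')}$ of three replicas.

Put $Y=|\langle c_i,c_i^a\rangle\langle c_j,c_j^b\rangle|$. Then $Y\le1$ and $\mathbb EY\le\sqrt{A_iA_j}$. The joint law of the data, loadings and replicas is invariant under permuting samples. Thus

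$$\mathbb E[Y|P|]\le C\sum_{r=1}^3\mathbb E[Y(1+V_r)],\qquad V_r=\frac1n\sum_{t=1}^n\|u^{(t),r}\|^4.$$

For each replica, the vectors $u^{(t),r}$ are independent $N(0,I+\Sigma)$. So $\mathbb EV_r\le C$ and $\operatorname{Var}V_r\le C/n$. Using $(x-1)_+\le x^2$,

$$\mathbb E[YV_r]\le(\mathbb EV_r+1)\mathbb EY+\operatorname{Var}V_r\le C\big(\sqrt{A_iA_j}+1/n\big).\qquad\square$$

### A.6 Proof of Lemma 5

We may assume $\lambda<1$ and $n\ge2$. Let $Z_i=(z_i^{(t)})_{t\le n}$ and $B_i=n^{-2}\mathcal E(Z_iZ_i^T)$. We bound $B_i$ by neighboring $A_k$, and then $A_i$ by $B_i$.

Given $(\mathbf c,X)$, the vectors $z^{(t)}$ are independent with means $\Sigma y^{(t)}$. Separate the diagonal terms of $B_i$, and use Lemma 4 and the triangle inequality for $\mathcal E^{1/2}$. This gives

$$B_i\le\frac Cn+\mathcal E\Big(\sum_{k,l}\Sigma_{ik}\Sigma_{il}\,y_k^{(1)}y_l^{(2)}\Big)\le C\max_{k:\Sigma_{ik}\ne0}A_k+\frac Cn.\tag{6}$$

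Now let $i$ be a non-anchor and $G=\{\|Z_i\|^2\le2\omega n\}$. Chebyshev's inequality gives $\mathbb P(G^c)\le2/n$, so

$$A_i\le\frac2{s^2}\sum_{a,b=1}^s\mathcal E(v_av_b^T1_G)+\frac4n.\tag{7}$$

Revealing $1_G$ in addition to $X$ can only increase each summand.

Fix $a\ne b$. Let $X_a,X_b$ be the $n\times g$ data matrices of these two coordinate groups in block $i$, and let $\mathcal F$ be the remaining data. The pair $(v_a,v_b)$ is independent of $(\mathcal F,Z_i)$. Let $\mu$ be the law of $Z_i$ given $\mathcal F$ and $G$. For $z\in\mathbb R^n$, define

$$f_a(z)=\frac{e^{-\|z\|^2/2s}}g\sum_{r=1}^g\cosh\frac{z^TX_ae_r}{\sqrt s},\qquad h_a(z)=\frac{e^{-\|z\|^2/2s}}g\sum_{r=1}^g e_r\sinh\frac{z^TX_ae_r}{\sqrt s}.$$

By Bayes' formula, given $\mathcal F$ and $G$, the expected squared norm of the posterior mean of $v_av_b^T$ is

$$\mathbb E_\phi\frac{\|\int h_ah_b^T\,d\mu\|^2}{\int f_af_b\,d\mu},\tag{8}$$

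where $X_a,X_b$ are independent standard Gaussian matrices under $\mathbb E_\phi$. On the support of $\mu$ we have $f_a,f_b\ge e^{-\omega n/s}$. A Gaussian integral gives

$$\mathbb E_\phi\langle h_a(z),h_a(z')\rangle=g^{-1}\sinh(\langle z,z'\rangle/s).$$

Since $|\sinh x|\le|x|e^{|x|}$, $|\langle z,z'\rangle|\le2\omega n$ and $gs\ge q/2$, expression (8) is at most $4\lambda^2Q$, where

$$Q=n^{-2}\iint\langle z,z'\rangle^2\,d\mu\,d\mu\le4\omega^2.$$

Let $\pi=\mathbb P(G\mid\mathcal F)$. Then $\pi^2Q\le n^{-2}\|\mathbb E[Z_iZ_i^T\mid\mathcal F]\|^2$ and $\mathbb P(\pi<1/2)\le4/n$. Hence $\mathbb E[\pi Q]\le2B_i+C/n$. Each off-diagonal summand in (7) is therefore at most $C\lambda^2(B_i+1/n)$.

For $a=b$, remove only one group. The matrix $v_av_a^T$ is diagonal, and the same calculation with $\cosh$ in place of $\sinh$ bounds the summand by $e^{3\omega n/s}/g$. These $s$ terms contribute at most $4\lambda/n$ to (7). Together with (6),

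$$A_i\le C\lambda^2\max_{k:\Sigma_{ik}\ne0}A_k+C/n.$$

Every index in this maximum has distance at least $\bar d_i-1$ from the anchors. Iterate $\bar d_i$ times and use $A_k\le1$. □

### A.7 Proof of Lemma 6

We restrict a second moment to replicas with small overlap, as in the low-overlap quantities of Bandeira et al. (2022), and convert it to a bound on Hellinger affinity.

*The likelihood ratio given the loadings.* Let $a,b$ be the middle blocks, $K_0=(I+\Sigma^0)^{-1}$, and $\kappa=(K_0)_{aa}=(K_0)_{bb}\in[2/5,2/3]$. Put

$$U_t=(K_0u^{(t)})_a/\sqrt\kappa,\qquad V_t=(K_0u^{(t)})_b/\sqrt\kappa,\qquad\rho=\kappa\delta.$$

Under $\Sigma^\delta$, the covariance of $u^{(t)}$ is $K_0^{-1}+\delta(e_ae_b^T+e_be_a^T)$. Since $(K_0)_{ab}=0$, the variables $U_t,V_t$ are standard Gaussian with correlation $\rho$. They are independent of $(u_k^{(t)})_{k\ne a,b}$, whose law does not depend on $\delta$. Given $\mathbf c$, the likelihood ratio against $\delta=0$ is thus $\ell=\prod_t\ell_\rho(U_t,V_t)$, where

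$$\ell_\rho(u,v)=\frac1{\sqrt{1-\rho^2}}\exp\frac{2\rho uv-\rho^2(u^2+v^2)}{2(1-\rho^2)}.$$

Primes will denote the same quantities computed from a replica. Write $\mathbb E_\delta,\mathbb P_\delta$ for the joint law of $(\mathbf c,X,\mathbf c')$, with the replica drawn from the posterior for that $\delta$.

*A likely event.* Let $\mathbf U=[U,U']$ and $\mathbf V=[V,V']$ be $n\times2$ matrices, with Gram matrices $G_U,G_V$. Under $\Sigma^\delta$ we have $\sqrt\kappa\,U_t=y_a^{(t)}+\rho y_b^{(t)}$. Lemmas 4 and 5, with $\omega=1$, give

$$n^{-2}\mathbb E_\delta\langle U,U'\rangle^2=n^{-2}\sum_{t,t'}\mathcal E(U_tU_{t'})\le C(\lambda^{2R}+1/n),$$

and likewise for $V$. The diagonal Gram entries are $\chi^2_n$ variables. So for $\tau=C_3(\lambda^R+n^{-1/2})$ with $C_3\ge2$ large, the event

$$\mathcal G=\{\|G_U/n-I\|\le\tau,\ \|G_V/n-I\|\le\tau\}$$

has $\mathbb P_\delta(\mathcal G)\ge0.99$.

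*The restricted second moment.* We claim that

$$W:=\mathbb E_0[\ell\ell'1_{\mathcal G}]\le\exp(Cn\rho^2\tau^2).\tag{9}$$

If $\tau>1/4$, this follows from $W\le\mathbb E_0\ell^2=(1-\rho^2)^{-n}$. Assume $\tau\le1/4$, so that $n\ge64$.

Under $\mathbb P_0$, the two halves of the path are independent, and hence so are $\mathbf U$ and $\mathbf V$. Rotating the sample index leaves every Gaussian likelihood unchanged. Conditionally on the Gram matrices, we may therefore write $\mathbf U=Q_UG_U^{1/2}$ and $\mathbf V=Q_VG_V^{1/2}$, with $Q_U,Q_V$ independent uniform orthonormal $2$-frames.

Complete $Q_U$ to the polar decomposition $Q_UH$ of a standard Gaussian $n\times2$ matrix. Here $H$ is independent of $Q_U$, with $\mathbb EH=\nu I$ and $\mathbb EH^2=nI$. Moreover,

$$0\le n-\nu^2\le\tfrac12\mathbb E\|H-\sqrt nI\|^2\le\tfrac1{2n}\mathbb E\|H^2-nI\|^2=3.$$

The matrix $\widetilde{\mathbf U}=Q_UHG_U^{1/2}/\nu$ has independent $N(0,G_U/\nu^2)$ rows. Given $Q_U$, its mean is $\mathbf U$ and its expected squared norm is $(n/\nu^2)\|\mathbf U\|^2$. On $\mathcal G$, this exceeds $\|\mathbf U\|^2$ by at most a constant. Construct $\widetilde{\mathbf V}$ independently in the same way.

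The logarithm of $\ell\ell'$ is affine in $\langle\mathbf U,\mathbf V\rangle$, $\|\mathbf U\|^2$ and $\|\mathbf V\|^2$, with coefficients $O(\rho^2)$ on the last two. Jensen's inequality given $(Q_U,Q_V)$ now shows that, on $\mathcal G$,

$$\mathbb E_0[\ell\ell'\mid G_U,G_V]\le e^{C\rho^2}\,\Phi_\rho(G_U/\nu^2,G_V/\nu^2)^n.$$

Here $\Phi_\rho(S,S')=\mathbb E[\ell_\rho(u,v)\ell_\rho(u',v')]$ for independent $(u,u')\sim N(0,S)$ and $(v,v')\sim N(0,S')$.

This Gaussian integral is smooth for small $|\rho|$ and $\|S-I\|,\|S'-I\|\le1/2$. It equals one if $S=I$ or $S'=I$, because $\ell_\rho$ has mean one in either standard Gaussian argument. It is also even in $\rho$ and equals one at $\rho=0$. Its mixed derivative in $S,S'$ is therefore $O(\rho^2)$. Integrating that derivative gives

$$|\Phi_\rho(S,S')-1|\le C\rho^2\|S-I\|\,\|S'-I\|.$$

On $\mathcal G$, both $G_U/\nu^2$ and $G_V/\nu^2$ are within $2\tau$ of $I$. Since $n\tau^2\ge1$, (9) follows.

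*From the second moment to testing.* Let $L=dP_\delta/dP_0$ and $f=\mathbb P_\delta(\mathcal G\mid\mathbf c,X)$. The replica's posterior under $\delta$ has density $\ell'/L$ relative to its posterior under $0$. Thus $\mathbb E_\delta[fL]=W$. As $0\le f\le1$, Hölder's inequality gives

$$0.99\le\mathbb E_\delta f^{1/3}\le W^{1/3}\big(\mathbb E_\delta L^{-1/2}\big)^{2/3}.$$

The last expectation is the affinity $\int\sqrt{dP_0\,dP_\delta}$. By Cauchy–Schwarz, the smallest average error satisfies

$$\tfrac12\int\min(dP_0,dP_\delta)\ge\tfrac14\Big(\int\sqrt{dP_0\,dP_\delta}\Big)^2\ge\frac{0.99^3}{4W}.$$

Now apply (9). □

### A.8 Proof of Theorem 2

Take $p'=\lfloor p/(2R+2)\rfloor$ independent copies of the path, and make the remaining blocks independent unit-variance anchors. In each copy choose $\Sigma^0$ or $\Sigma^\delta$ by a fair coin, with $\delta=3\varepsilon$. All these models belong to $\mathcal P_R$ and have $\Sigma=\Sigma^\circ$.

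An estimate accurate to $\varepsilon$ up to sign flips identifies every coin from the magnitudes of the middle entries. Suppose $C\delta^2(1+n\lambda^{2R})\le\log(2p')$. The posterior of the coins factorizes, so Lemma 6 bounds the probability of identifying them all by

$$(1-0.12/p')^{p'}\le e^{-0.12}<0.9.$$

Since $\log(2p')\ge c\log p$, a successful estimator must have $1+n\lambda^{2R}\ge cT$. For small $\varepsilon$ this gives $n\lambda^{2R}\ge cT$.

The two bounds on $\lambda$ imply $n\ge cT$ and $ne^{3n/s}\ge cN$. Finally, $xe^{3x}\le e^{4x}-1$ gives

$$n\ge\tfrac s4\log(1+cN/s)\ge cs\log(1+N/s).\qquad\square$$

### A.9 Proof of Lemma 7

With $k\ge2$ samples, the mixture score is $\sum_{t\le k}S_t$, where $S_t=\mathbb E[\dot\ell(\mathbf c,x^{(t)})\mid X]$. Let $X^{-t}$ be the data without sample $t$. Scores are centered given $\mathbf c$, so $\mathbb E[S_t\mid X^{-t}]=0$.

Put $Y_1=\mathbb E[S_1\mid X^{-2}]$ and $Y_2=\mathbb E[S_2\mid X^{-1}]$. Then $\mathbb E[S_1Y_2]=\mathbb E[Y_1S_2]=0$. Given $\mathbf c$ and samples $3,\dots,k$, the variables $Y_1,Y_2$ are independent and identically distributed, so $\mathbb E[Y_1Y_2]\ge0$. Hence

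$$\mathbb E[S_1S_2]\le\mathbb E[(S_1-Y_1)(S_2-Y_2)]\le\mathbb E(S_1-Y_1)^2=\psi_k-\psi_{k-1}.$$

It follows that

$$I_k/k\le\psi_k+(k-1)(\psi_k-\psi_{k-1})=k\psi_k-(k-1)\psi_{k-1}.$$

Sum over $k=n+1,\dots,2n$. Fisher information is nondecreasing in $k$, so the left side sums to at least $I_n/2$. The right side sums to at most $2n\psi_{2n}$. □

### A.10 Proof of Theorem 3

Consider $\Sigma+\theta(e_ie_j^T+e_je_i^T)$, where $\theta$ has the sign of $\Sigma_{ij}$ (either sign if it is zero) and $|\theta|\le c(nr_ir_j)^{-1/2}\le c$. These matrices are positive definite for small $c$. Their graphs of nonzero entries gain at most the edge $ij$, which changes no depth because $|d_i-d_j|\le1$.

Given the loadings, the score of one sample is $y_iy_j-K_{ij}$. Apply Lemmas 4 and 5 with $2n$ samples. Since $n\le s$, we have $\lambda\le Cn/q$, and so $\psi_{2n}\le Cr_ir_j$. Lemma 7 gives $I_n(\theta)\le Cnr_ir_j$ along the whole segment.

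The total variation distance between its endpoints is at most $\frac12\int\sqrt{I_n(\theta)}\,|d\theta|$. This is at most $1/2$ for small $c$. □
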